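# Bidirectional Platoons with Input Delay: Sharp Robustness Limits for Identical Linear Controllers Designed Before the Platoon Size Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the $\mathcal H_\infty$ gain $\gamma_N$ from disturbances to position errors must grow in a symmetric bidirectional platoon of $N$ followers with input delay $\theta>0$. The followers use identical linear time-invariant controllers of arbitrary, possibly infinite, order. Let $g\ge1$ be nondecreasing. One fixed controller can achieve $\gamma_N=\mathcal O(N^2g(N))$ if and only if $\sum 1/(Ng(N))<\infty$. If a scalar coupling strength may be retuned for each $N$, as in the two-stage synthesis of Zheng, Li, Li and Ren, the condition becomes $\sum 1/(Ng(N)^2)<\infty$. Over sizes up to $M$, the optimal worst-case value of $\gamma_N/N^2$ is $(8\theta^2/\pi^3+o(1))\ln M$ for a fixed controller, of order $\sqrt{\ln M}$ for the two-stage design, and of order one for a complete redesign.

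**Index Terms.** Platoon control, input delay, distributed $\mathcal H_\infty$ control, performance limitations, coupling strength.

## I. Introduction

The controller of a connected vehicle is usually designed before the size of its platoon is known. Zheng *et al.* (2016) addressed this by a two-stage procedure for undirected topologies [1], building on [2]. The feedback gains are computed from one vehicle, and a scalar coupling strength is then matched to the topology. Without delay, this reaches any prescribed disturbance gain, at the cost of a large coupling strength. They also proved a lower bound of order $N^2$ for fixed gains under the bidirectional (BD) topology. Tight bounds and the effect of delay were left open.

Several related limits are known. Hao and Barooah (2011) showed that fixed static symmetric gains give order $N^3$ for double integrators [3]. Herman and Sebek (2016) found the scaling of selected scalar transfer functions for vehicle models of arbitrary order [4]. Yamamoto and Smith (2016) and Pates and Yamamoto (2018) obtained size-independent bounds on the response of inter-vehicle gaps to the leader's motion [5], [6]. Pates and Yamamoto (2018) also derived an $\mathcal H_\infty$ lower bound and a Bode relation for the sensitivity functions of a growing string [7]. Improvements from asymmetric or non-identical control appear in [8], [9]. To our knowledge, the best growth of the gain from all disturbances to all position errors has not been determined for identical dynamic controllers that must serve many sizes.

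This paper solves that problem for the vehicle model of [1] with BD topology and an input delay. The contributions are:

1. We prove two inequalities that limit the robustness of one linear controller across all sizes. Over dyadic blocks of sizes, the guaranteed values of $N^2/\gamma_N$ have a bounded sum when the coupling strength is fixed, and a bounded sum of squares when it is retuned. The bounds depend only on the vehicle.
2. We construct stable controllers that attain, up to a constant factor, every sequence of guarantees allowed by these inequalities. This lowers the order $N^3$ to $N^2$ times a logarithmic factor without giving up symmetry or identical control.
3. For sizes up to $M$, we show that separating controller synthesis from the topology costs a factor of order exactly $\sqrt{\ln M}$. Fixing the coupling strength as well costs order $\ln M$, and we find the asymptotic constant of the optimal gain in this case.

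The proofs use several known ideas. Mapping a plane slit along the forbidden loop values onto a half-plane comes from gain margin optimization [10], and the same slit appears in [5], [6]. Our synthesis is parametrized by the wave transfer function of [11] and uses a conformal map studied by Biane [12]. The summability conditions are related to classical criteria for angular derivatives [13].

Section II states the problem. Section III proves the lower bounds, Section IV gives the matching synthesis, and Section V concludes.

*Notations:* $\mathbb C_+$ is the open right half-plane. A function is *real* if $f(\bar s)=\overline{f(s)}$. The letter $C$ and the relations $\lesssim,\gtrsim,\asymp$ involve positive constants that depend only on the vehicle parameters $\tau,\theta$. Subscripts show further dependence. The hyperbolic length of a path in $\mathbb C_+$ is $\int|ds|/\operatorname{Re}s$.

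## II. Problem Statement

### A. Vehicle Dynamics and Topology

The leader moves at constant speed. Follower $l$ has acceleration $a_l$, input $u_l$ and disturbance $w_l$, with

$$\tau\dot a_l(t)+a_l(t)=u_l(t-\theta)+w_l(t),\qquad \tau,\theta>0 .$$

Each follower is linked to its immediate neighbors, and only the first is pinned to the leader. The pinned Laplacian $\mathcal L+\mathcal P$ has eigenvalues [3]

$$\lambda_{N,k}=2-2\cos\beta_{N,k},\qquad \beta_{N,k}=\frac{(2k-1)\pi}{2N+1},\qquad 1\le k\le N .$$

In particular, $1\le N^2\lambda_{N,1}\le\pi^2/4$ and $N^2\lambda_{N,1}\to\pi^2/4$. We consider $N\ge3$ and group the sizes into blocks $I_j=\{N:2^{j-1}<N\le2^j\}$, $j\ge2$.

### B. Distributed Controller

Let $\hat p$ be the vector of position tracking errors. The control law is

$$u=-c_NK(s)(\mathcal L+\mathcal P)\hat p,\qquad c_N>0 .$$

In [1], $K=k_p+k_vs+k_as^2$. We let the three gains be filters. The class $\mathcal K$ consists of all real meromorphic $K$ on $\mathbb C_+$ such that $K(s)/s^2$ is bounded on some right half-plane. It includes integral action and unstable filters.

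The subclass $\mathcal K_s$ is defined by $K/(1+s)^2\in\mathcal H_\infty$. Its members are realized by the stable filters $k_p=k_v/2=k_a=K/(1+s)^2$.

A design is *fixed* if neither $K$ nor $c_N$ depends on $N$. It is *two-stage* if only $c_N$ may depend on $N$, and a *complete redesign* if both may.

### C. Closed-loop Dynamics

Define

$$G_0=\frac1{s^2(\tau s+1)},\qquad H=e^{-\theta s}G_0K,\qquad G_\lambda=\frac{G_0}{1+\lambda H},\qquad \gamma(\lambda)=\sup_{\mathbb C_+}|G_\lambda| .$$

Orthogonal diagonalization of $\mathcal L+\mathcal P$ shows that the gain from $w$ to $\hat p$ is

$$\gamma_N=\max_k\gamma(c_N\lambda_{N,k})\in(0,\infty].$$

We use the convention $1/\infty=0$.

## III. Robustness Analysis Across Platoon Sizes

Fix $K\in\mathcal K$. Call $(N,c)$ *admissible* if $N\ge3$ and $\gamma_N<\infty$ for $c_N=c$. Since $|1+\lambda H|\ge|G_0|/\gamma(\lambda)$, admissibility implies that $cH$ omits every value $-1/\lambda_{N,k}$ in $\mathbb C_+$, and that $|H(s)|\to\infty$ as $s\to0$.

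### A. Consequences of Stability

**Lemma 1** (Montel and Marty [14])**.** For each $d>0$ there is $C_d$ such that every meromorphic $f$ on $\mathbb C_+$ omitting three values at mutual chordal distance at least $d$ satisfies

$$\frac{|f'(s)|}{1+|f(s)|^2}\le\frac{C_d}{\operatorname{Re}s}.$$

We measure the bandwidth of the loop by

$$b(c)=\inf\{\sigma>0:\ |cH|\le1\text{ on }\operatorname{Re}s\ge\sigma\}.$$

**Lemma 2.** If $(N,c)$ is admissible, then $0<b(c)\le C$ and

$$|cH(s)|\le e^{-\theta(\operatorname{Re}s-b(c))}\qquad\text{for }\operatorname{Re}s\ge b(c).\tag{1}$$

There is also an absolute $q_0<1$ such that $b(c')\le q_0b(c)$ for $0<c'\le c/2$.

*Proof:* The number $b=b(c)$ is positive because $H$ is unbounded near $0$, and finite because $K\in\mathcal K$. The function $e^{\theta s}cH$ is bounded on $\operatorname{Re}s>b$, so the Phragmén–Lindelöf principle gives (1).

For $N\ge3$, each of $[0,\pi/7]$, $[5\pi/14,9\pi/14]$ and $[5\pi/7,\pi]$ contains some $\beta_{N,k}$. Thus Lemma 1 applies to $cH$ with an absolute $d$, and $\arctan|cH|$ is Lipschitz for hyperbolic length.

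There are points with $|cH|>1$ whose real parts approach $b$. Moving horizontally to real part $b+1/\theta$ gives

$$\pi/4-\arctan(1/e)\lesssim\ln\big(1+1/(\theta b)\big),$$

so $b\le C$. Likewise, there are points with $|cH|>2$ whose real parts approach $b(c')\le b$. Moving to real part $b$ bounds $\ln(b/b(c'))$ below by an absolute positive constant. ∎

Stability excludes only finitely many loop values. The next lemma shows that the whole slit containing them is excluded on a large region. Write

$$x=1+\frac1{2cH}=\cosh\xi,\qquad \rho=\operatorname{Re}\xi\ge0,\qquad Z=\tanh\frac\xi2=(1+4cH)^{-1/2}.$$

The function $\rho:\mathbb C_+\to[0,\infty]$ is continuous and vanishes exactly where $x\in[-1,1]$. Where $\rho>0$, both $Z$ and $e^{-\xi}$ are holomorphic, with $\operatorname{Re}Z>0$ and $|e^{-\xi}|<1$.

**Lemma 3.** There is an absolute $\alpha>0$ with the following property. Let $(N,c)$ be admissible, and let $\sigma>0$ satisfy $Z(\sigma)=z\in(0,1/32]$. Then:

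1. $\rho>0$ at all points at hyperbolic distance less than $\alpha\ln(2Nz/\pi)$ from $\sigma$;
2. $\theta\sigma\le2\operatorname{artanh}z+CN^{-\alpha}$.

*Proof:* We first show that, with an absolute constant,

$$|\nabla\rho(s)|\lesssim\rho(s)/\operatorname{Re}s\qquad\text{whenever }\pi/N\le\rho(s)\le1/10.\tag{2}$$

We use only that every closed subinterval of $[0,\pi]$ of length $\pi/N$ contains some $\beta_{N,k}$. Write $\xi(s)=\rho+\mathrm i\chi$. By the symmetries $x\mapsto\bar x$ and $x\mapsto-x$, assume $0\le\chi\le\pi/2$.

For $p=1,2,3$, choose such an angle $\beta_p$ in $[\chi+2p\rho,\chi+(2p+1)\rho]$. The function $x$ omits the three values $\cos\beta_p$. The product formulas for differences of cosines give

$$|\cos\beta_p-\cos\beta_{p'}|\asymp\rho(\rho+\chi)\quad(p\ne p'),\qquad |x(s)-\cos\beta_p|\lesssim\rho(\rho+\chi).$$

Apply Lemma 1 to $(x(\cdot)-x(s))/(\rho(\rho+\chi))$, with $\rho,\chi$ frozen at $s$. This yields $|x'(s)|\lesssim\rho(\rho+\chi)/\operatorname{Re}s$. Since $|\nabla\rho|=|x'|/|\sinh\xi|$ and $|\sinh\xi|\asymp\rho+\chi$, (2) follows.

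By (2), for $\rho_0\le1/10$, any path from $\{\rho\ge\rho_0\}$ to $\{\rho=0\}$ has hyperbolic length at least $\alpha\ln(N\rho_0/\pi)$. Taking $\rho_0=2z\le\rho(\sigma)$ proves statement 1.

By (1), on $\operatorname{Re}s\ge b(c)+(\ln8)/\theta$ we have $|x|\ge3$, $\rho\ge1/10$ and $|e^{-\xi}|\le1/|x|\le3|cH|$. Horizontal paths then show that $\rho>0$ on $\operatorname{Re}s>t$, where $t=CN^{-\alpha}$. On this half-plane, $|e^{-\xi}|<1$ and $e^{\theta s}e^{-\xi}$ is bounded. Phragmén–Lindelöf gives $\rho(s)\ge\theta(\operatorname{Re}s-t)$, which is statement 2. ∎

### B. The Cost of Damping One Frequency Band

The following refinement of the Schwarz lemma is the source of the two exponents. Let $q$ be the probability measure $2\omega(1+\omega^2)^{-2}d\omega$ on $(0,\infty)$.

**Lemma 4.** Let $W:\mathbb C_+\to\mathbb C_+$ be real and holomorphic with $W(1)=1$, and let $\Lambda\ge2$. Then $\delta:=1-W'(1)\ge0$, and the following hold.

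1. For every $y\in[1/\Lambda,\Lambda]$,
$$\inf_{s\in\mathbb C_+,\,|s|\le C_\Lambda}|1+y^2/W(s)^2|\le C_\Lambda\sqrt\delta .$$
2. Let $0<\eta<1$, and let $Y\subset[1/\Lambda,\Lambda]$ be an interval whose endpoints have ratio at least $3/2$. If $\delta\le\delta_0(\Lambda,\eta)$, there is $\omega\in Y$ at which $W$ has a boundary value such that $y=|W(\mathrm i\omega)|\in Y$, $|y-\omega|\le\eta\omega$, and
$$|1+y^2/W(\mathrm i\omega)^2|\le(1+\eta)\pi\delta/q(Y).$$

*Proof:* Put $\zeta=(s-1)/(s+1)$ and $f(\zeta)=(W-1)/(W+1)$. This is a self-map of the unit disc with $f(0)=0$ and $f'(0)=1-\delta$. By the Schwarz lemma, $1-f(\zeta)/\zeta$ has nonnegative real part. Its value at $0$ is $\delta$, so $\delta\ge0$ and

$$|f(\zeta)-\zeta|\le2\delta/(1-|\zeta|).$$

For small $\delta>0$, take $\zeta=(1-\sqrt\delta)(\mathrm iy-1)/(\mathrm iy+1)$. Then $|s|\le C_\Lambda$ and $|W(s)-\mathrm iy|\le C_\Lambda\sqrt\delta$, which gives statement 1. For larger $\delta$, take $s=1$. For $\delta=0$ we have $W(s)=s$, and we let $s\to\mathrm iy$.

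For statement 2, let $\psi(\omega)=\pi/2-\arg W(\mathrm i\omega)\in[0,\pi]$. Differentiating the Poisson integral of the bounded harmonic function $\arg s-\arg W(s)$ at $s=1$ gives

$$\int_0^\infty\psi\,dq=\pi\delta/2 .$$

Also $\|f-\zeta\|_{H^2}^2=\|f\|_{H^2}^2-2f'(0)+1\le2\delta$. Hence $W(\mathrm i\omega)\to\mathrm i\omega$ in measure on $[1/\Lambda,\Lambda]$ as $\delta\to0$, uniformly in $W$.

For small $\delta$, the set of $\omega\in Y$ with $y\in Y$ and $|y-\omega|\le\eta\omega$ therefore has $q$-measure at least $q(Y)/(1+\eta)$. It contains a point with $2\psi\le(1+\eta)\pi\delta/q(Y)$. Finally, $|1+y^2/W^2|=|1-e^{2\mathrm i\psi}|\le2\psi$. ∎

We now attach one such $W$ to each dyadic band.

**Lemma 5.** Let $(N,c)$ be admissible and $32\le2^J\le2N$. Put $h_j=\min\{1,(\pi2^j/N)^\alpha\}$. There are numbers $m_5,\dots,m_{J+1}>0$ and, for $5\le j\le J$, numbers $z_j\in[2^{-j-1},2^{-j}]$ and functions $W_j$ as in Lemma 4 with $\delta_j\in[0,1]$, such that

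$$m_{j+1}\le2^{4h_j-\delta_j}m_j,\qquad \theta m_j\le2^{j+1}\operatorname{artanh}2^{-j}+C2^jN^{-\alpha},\tag{3}$$

$$m_j\lesssim b(c),\qquad \sum_{j=5}^Jm_j^p\delta_j\lesssim b(c)^p\quad(p=2,4).\tag{4}$$

Moreover, for $0<\lambda<4c$ and $s\in\mathbb C_+$,

$$\frac1{\gamma(\lambda)}\le t^2(1+\tau t)\left|1+\frac{y^2}{W_j(s)^2}\right|,\qquad t=4^{h_j}m_jz_j(|s|+h_j),\quad y=\frac1{z_j}\sqrt{\frac\lambda{4c-\lambda}} .\tag{5}$$

*Proof:* Follow $cH$ along the real axis from $+\infty$ to its largest positive pole, or to $0$ if there is none. It starts at $0$, omits $-1/\lambda_{N,1}$ and becomes unbounded, so it takes every positive value. Let $\sigma_j$ be the largest $\sigma$ with $Z(\sigma)=2^{-j}$, and put $m_j=2^j\sigma_j$. Then $\sigma_{j+1}<\sigma_j\le b(c)$.

Let $\sigma_j'\le\sigma_j$ be the first point to the right of $\sigma_{j+1}$ where $Z=2^{-j}$. For $\sigma\in[\sigma_{j+1},\sigma_j']$ we have $z=Z(\sigma)\in[2^{-j-1},2^{-j}]$. Define

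$$\phi(s)=\sigma\frac{s+h_j}{1+h_js},\qquad W=\frac{Z\circ\phi}z,\qquad r=\frac{1-h_j}{1+h_j}\ge1-2h_j .$$

If $h_j<1$, then $\phi$ maps $\mathbb C_+$ onto the hyperbolic disc of radius $\ln(1/h_j)$ about $\sigma$. If $h_j=1$, then $W\equiv1$. By Lemma 3, $W$ satisfies the hypotheses of Lemma 4 in both cases, and

$$W'(1)=r\,\sigma Z'(\sigma)/Z(\sigma)\le1.\tag{6}$$

Integrating (6) from $\sigma$ to $\sigma_j'$ gives $\sigma\le\sigma_j(2^jz)^r$. Hence $\sigma\le4^{h_j}m_jz$.

Let $\Delta=\log_2(\sigma_j/\sigma_{j+1})$. By the mean value theorem, some $\sigma$ in the interval has $\sigma Z'/Z\ge1/\Delta$. Use this point to define $z_j$ and $W_j$. Then $\delta_j\in[0,1]$ and $\Delta(1-\delta_j)\ge r$, so

$$\Delta\ge r(1+\delta_j)\ge1+\delta_j-4h_j .$$

This is the first inequality in (3). The second is statement 2 of Lemma 3.

Since $\sum_{j\le J}h_j\le C$ and $m_5\le32b(c)$, we get $m_j\lesssim b(c)$ and

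$$m_j^p-m_{j+1}^p\ge(1-2^{-p\delta_j})m_j^p-Cb(c)^ph_j .\tag{7}$$

Summing proves (4).

Finally, $|\phi(s)|\le\sigma(|s|+h_j)\le t$, and

$$1+\lambda H(\phi(s))=\Big(1-\frac\lambda{4c}\Big)\Big(1+\frac{y^2}{W_j(s)^2}\Big).$$

Thus (5) follows from $|G_\lambda(\phi(s))|\le\gamma(\lambda)$. ∎

### C. Scaling Limits of the Gain

**Theorem 1.** Consider the BD platoon with $\theta>0$, any $K\in\mathcal K$, and any strengths $c_N>0$.

1. We have
$$\sum_{j\ge2}\Big(\max_{N\in I_j}\frac{N^2}{\gamma_N}\Big)^2\le C .$$
2. If $c_N$ is constant, then
$$\sum_{j\ge2}\min_{N\in I_j}\frac{N^2}{\gamma_N}\le C .$$
3. If $c_N$ is constant, then as $M\to\infty$,
$$\max_{3\le N\le M}\frac{\gamma_N}{N^2}\ge\Big(\frac{8\theta^2}{\pi^3}-o(1)\Big)\ln M .$$

Neither $C$ nor the $o(1)$ term depends on $K$ or on the strengths.

*Proof:* For admissible $(N,c)$, evaluation at $s=b=b(c)$ gives $1/\gamma_N\le5b^2(1+\tau b)\le C$. So the terms with $j<5$ are bounded.

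1) Let $N_j\in I_j$ attain the maximum, and discard the indices with $\gamma_{N_j}=\infty$. Group the rest according to the interval $(2^{l-1},2^l]$, $l\in\mathbb Z$, that contains $c_{N_j}$.

Take a finite subset of one group, with largest index $J$. Apply Lemma 5 with $N=N_J$ and $c=c_{N_J}$. For $j$ in the subset, $\lambda=c_{N_j}\lambda_{N_j,1}$ satisfies

$$4^{-j}/2\le\lambda/c\le2\pi^24^{-j}.$$

Hence $y\asymp1$ in (5). Statement 1 of Lemma 4 gives

$$N_j^2/\gamma_{N_j}\lesssim m_j^2\sqrt{\delta_j}.\tag{8}$$

By (4), the subset contributes at most $Cb(c)^4$.

Strengths from groups whose indices differ by at least two have ratio at least two. By Lemma 2, the corresponding values $b(c)$ are bounded by $C$ and decrease geometrically, separately along even and odd $l$. Every finite partial sum is therefore at most $C$.

2) Take any $J\ge5$ whose term is nonzero, and apply Lemma 5 with $N=2^J$. For $\lambda=c\lambda_{n,1}$, the value of $y$ in (5) is

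$$y_n=z_j^{-1}\tan\frac\pi{4n+2},\qquad y_n/y_{n+1}=1+\mathcal O(1/n).$$

The values $y_n$, $n\in I_j$, span an interval $Y$ allowed in Lemma 4 with an absolute $\Lambda$.

Suppose $\delta_j\le\delta_0(\Lambda,1/2)$. Take $\omega,y$ from statement 2 of that lemma, and choose $n\in I_j$ with $y_n$ nearest to $y$. Then

$$|1+y_n^2/W_j(\mathrm i\omega)^2|\lesssim\delta_j+2^{-j}.$$

Letting $s\to\mathrm i\omega$ in (5) gives $n^2/\gamma_n\lesssim m_j^2(\delta_j+2^{-j})$. If $\delta_j>\delta_0$, the argument for (8) gives the same bound. Sum over $j\le J$ using (4).

3) Let $R$ be the maximum in question. We may assume $R\le\ln^2M$. Fix a small $\eta>0$, and choose $Y=[1/\Lambda,\Lambda]$ with $q(Y)\ge1-\eta$. Decrease $\delta_0=\delta_0(\Lambda,\eta)$ so that $1-4^{-\delta}\ge(1-\eta)\delta\ln4$ on $[0,\delta_0]$.

Apply Lemma 5 with $N=M$ and $J=\lfloor\log_2M\rfloor-j_0$, where $j_0$ is large in terms of $\eta,\tau,\theta$. The sum $\sum_{j_0\le j\le J}(h_j+2^{-j})$ tends to zero as $j_0\to\infty$, uniformly in $M$.

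Call $j\in[j_0,J]$ *good* if $\delta_j\le\delta_0$. For good $j$, take $\omega,y$ from Lemma 4 and choose $n$ with $y_n$ nearest to $y$. Then $n\asymp_\Lambda2^j$, so $3\le n\le M$. At $s=\mathrm i\omega$, the number $t$ in (5) satisfies $\tau t\le\eta$ and $nt\le(1+\mathcal O(\eta))\pi m_j/4$. Therefore

$$\frac1R\le\frac{n^2}{\gamma_n}\le(1+\mathcal O(\eta))\frac{\pi^3}{16}m_j^2\delta_j+C_\eta2^{-j}.\tag{9}$$

Almost all indices are good. Indeed, (5) with $j=J$, $s=1$ and $n=2^J$ gives $m_J^2\gtrsim1/R$. By (3),

$$\sum_{5\le j<J}\delta_j\le C+\log_2(m_5/m_J)\lesssim\ln\ln M .$$

So there are $(1-o(1))\log_2M$ good indices.

By (3), $m_{j_0}^2\le4(1+\eta)/\theta^2$ once $j_0$ and then $M$ are large. Sum (7) with $p=2$ over $j_0\le j\le J$, and use (9) at the good indices:

$$\frac{4(1+\eta)}{\theta^2}\ge(1-\mathcal O(\eta))\frac{32\ln M}{\pi^3R}-\frac\eta{\theta^2}.$$

Since $\eta$ is arbitrary, the statement follows. ∎

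**Remark 1.** By (3), damping of strength $\delta_j$ in one band lowers $m_j$ in all slower bands. A fixed design must protect a whole band, and its margin is of order at most $\delta_j$, up to a summable error. A two-stage design can move the slowest mode to one chosen frequency, where a margin of order $\sqrt{\delta_j}$ is possible.

## IV. Synthesis of Controllers Attaining the Limits

### A. Parametrization of the Controller

We prescribe $\xi$ and recover the controller from

$$K(s)=\frac{s^2(\tau s+1)e^{\theta s}}{4\sinh^2(\xi(s)/2)}.\tag{10}$$

**Lemma 6.** Let $\nu>0$, $A\ge1$, and let $\xi$ be real and holomorphic on $\mathbb C_+$ with

$$\operatorname{Re}\xi(s)\ge\theta\operatorname{Re}s+\ln|1+\nu s|,\qquad |s|/A\le|\xi(s)|\le A|s| .\tag{11}$$

Then $K\in\mathcal K_s$, and the loop is internally stable for every $\lambda=2-2\cos\beta$ with $0<\beta\le\pi$. For $0<\eta\le1$, there are $d\in(0,\eta]$ and $C_*$, depending only on $\tau,\theta,\nu,A,\eta$, such that

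$$|G_\lambda|\le C_*\quad(|s|\ge d),\qquad \lambda|G_\lambda|\le(1+\eta)\Big|\frac\xi s\Big|^2\frac{\beta^2}{|\xi^2+\beta^2|}\quad(|s|\le d),\tag{12}$$

$$\gamma(\lambda)\le C_*\beta^{-3}.\tag{13}$$

*Proof:* Let $B=e^{-\xi}$. Then $|e^{\theta s}B|\le|1+\nu s|^{-1}\le(1+\nu^2|s|^2)^{-1/2}$, and

$$K=\frac{s^2(\tau s+1)e^{\theta s}B}{(1-B)^2},\qquad \frac1{1+\lambda H}=\frac{(1-B)^2}{(1-Be^{\mathrm i\beta})(1-Be^{-\mathrm i\beta})}.$$

These formulas bound $K/(1+s)^2$ and $(1+\lambda H)^{-1}$ away from $s=0$. Near $0$, $K$ is bounded by (11).

With $S(\zeta)=\sinh(\zeta/2)/(\zeta/2)$, we also have

$$G_\lambda=G_0\,\frac{\xi^2}{\xi^2+\beta^2}\,\frac{S(\xi)^2}{S(\xi+\mathrm i\beta)S(\xi-\mathrm i\beta)} .$$

The last factor tends to $\beta^2/\lambda$ as $\xi\to0$, uniformly in $\beta$. This proves (12).

For $|s|\le d$ we have $|\xi^2+\beta^2|\gtrsim_{\nu,A}\beta^3$. This is immediate if $|\xi|\le\beta/2$. Otherwise $|s|\ge\beta/(2A)$, so $\operatorname{Re}\xi\gtrsim_{\nu,A}\beta^2$, while one of the factors $|\xi\pm\mathrm i\beta|$ is at least $\beta$. This proves (13).

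The filters, $(1+\lambda H)^{-1}$ and $(1+s)^2G_\lambda$ are thus all in $\mathcal H_\infty$, which gives internal stability. ∎

### B. Synthesis for a Prescribed Performance

**Theorem 2.** Consider the BD platoon with $\theta>0$, and let $\varepsilon_j\ge0$ for $j\ge2$.

1. If $\sum\varepsilon_j^2\le1$, there are $K\in\mathcal K_s$ and $c_N\in[\pi^{-2},1]$ such that $N^2/\gamma_N\gtrsim\varepsilon_j$ for all $j$ and all $N\in I_j$.
2. If $\sum\varepsilon_j\le1$, the same is achievable with $c_N\equiv1$.
3. For each $M$ there is $K\in\mathcal K_s$ such that, with $c_N\equiv1$,
$$\max_{3\le N\le M}\frac{\gamma_N}{N^2}\le\Big(\frac{8\theta^2}{\pi^3}+o(1)\Big)\ln M .$$

Each of these designs stabilizes the platoon at every size.

*Proof:* 1) For $j\ge2$ and $1\le k\le2^j$, set

$$y_{jk}=(2k-1)2^{-j},\qquad r_{jk}=\frac{\varepsilon_j2^{-j}}{8k}.$$

Then $\sum r_{jk}^2<\infty$ and $\sum r_{jk}^2/y_{jk}^2\le1/16$. Following [12], for $\zeta\in\mathbb C_+$ define $z=\Psi(\zeta)$ by

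$$z=\zeta+\sum_{j,k,\pm}\frac{r_{jk}^2}{z\mp\mathrm iy_{jk}}.\tag{14}$$

The right side maps $\{\operatorname{Re}z>\operatorname{Re}\zeta/2\}$ holomorphically into a compact subset of itself. It is therefore a strict contraction in the hyperbolic metric of that half-plane, and has a unique fixed point there. The iterates starting at $z=\zeta$ are real, holomorphic and locally bounded in $\zeta$. By Vitali's theorem, $\Psi$ is real and holomorphic.

Taking real parts in (14) gives

$$\operatorname{Re}z\ge\operatorname{Re}\zeta,\qquad \sum_{j,k,\pm}\frac{r_{jk}^2}{|z\mp\mathrm iy_{jk}|^2}<1.\tag{15}$$

In particular, $|z\mp\mathrm iy_{jk}|>r_{jk}$. Since $|z^2+y^2|\ge y\min_\pm|z\mp\mathrm iy|$, the Cauchy–Schwarz inequality and (15) give

$$\Big|1-\frac\zeta z\Big|\le\sum_{j,k}\frac{2r_{jk}^2}{|z^2+y_{jk}^2|}\le2\Big(\sum_{j,k}\frac{r_{jk}^2}{y_{jk}^2}\Big)^{1/2}\le\frac12 .$$

Hence $\xi(s)=\Psi(\theta s+\ln(1+\theta s))$ satisfies (11) with $\nu=\theta$ and $A\le C$. Define $K$ by (10), and use Lemma 6 with $\eta=1$.

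For $N\in I_j$, choose $c_N=4^{-j}/\lambda_{N,1}\in[\pi^{-2},1]$. Assume $\varepsilon_j>0$, since otherwise only stability is claimed. Write $\lambda=c_N\lambda_{N,k}=2-2\cos\beta$ and $\varphi=\pi/(4N+2)$. Then

$$2\sin\frac\beta2=2^{-j}\,\frac{\sin((2k-1)\varphi)}{\sin\varphi},$$

so $\beta\gtrsim k2^{-j}$ and $|\beta-y_{jk}|\lesssim k^38^{-j}$.

If $k^3\ge\varepsilon_j2^j$, then (13) gives $\gamma(\lambda)\lesssim4^j/\varepsilon_j$. It gives the same bound when $j$ is below any fixed constant. In the remaining case, $k^4\le\varepsilon_j2^{4j/3}$, and so

$$|\beta-y_{jk}|/r_{jk}\lesssim2^{-2j/3}.$$

For large $j$ this ratio is at most $1/2$. By (15), both factors $|\xi\mp\mathrm i\beta|$ are then at least $r_{jk}/2$, and one is at least $\beta$. Thus $|\xi^2+\beta^2|\gtrsim\varepsilon_j4^{-j}$, and (12) again gives $\gamma(\lambda)\lesssim4^j/\varepsilon_j$.

2) Let $\kappa_0>0$, and let $\mu$ be a nonnegative measure on $(0,1]$ of mass at most $\theta^{-2}-\kappa_0$. Set

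$$\kappa(s)=\kappa_0+\int\frac{s}{s+t}\,d\mu(t),\qquad \xi(s)=s\,\kappa(s)^{-1/2}+\ln(1+\nu s).$$

We have $\kappa_0\le|\kappa|\le\theta^{-2}$, and $0\le\arg\kappa\le\arg s$ when $\operatorname{Im}s\ge0$. Hence $\operatorname{Re}(s\kappa^{-1/2})\ge\theta\operatorname{Re}s$.

Write $F=\xi/s=F_1+F_2$, where $F_1=\kappa^{-1/2}$ and $F_2=\int_0^\nu(1+ts)^{-1}dt$. For $\operatorname{Im}s\ge0$, both terms lie in the closed fourth quadrant, with $|F_1|\ge\theta$ and $|F_2|\le\nu$. So (11) holds with $A$ depending only on $\theta,\nu,\kappa_0$. It also follows that

$$|\operatorname{Im}F^2|\ge|\operatorname{Im}F_1^2|,\qquad |F|\le(1+\nu/\theta)|F_1| .$$

At $s=\mathrm i\omega$ we have $|\xi^2+\beta^2|/\beta^2\ge|\operatorname{Im}F^2|/|F|^2$. For $0<\omega\le d$, (12) therefore gives

$$\lambda|G_\lambda(\mathrm i\omega)|\le\frac{(1+\eta)(1+\nu/\theta)^4}{\operatorname{Im}\kappa(\mathrm i\omega)}.\tag{16}$$

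We need (16) only for

$$\beta/(2A)\le\omega\le\min\{d,2A\beta\}.\tag{17}$$

At all other positive frequencies, (12) bounds $\lambda|G_\lambda|$ by a constant independent of $\mu$ and $\lambda$.

Now take $\eta=1$, $\nu=\theta$ and $\kappa_0=1/(2\theta^2)$, and let $\mu$ have mass $\varepsilon_j/(2\theta^2)$ at $2^{-j}$. If $\lambda\ge4^{-j}$, then $\beta\ge2^{-j}$, and $\operatorname{Im}\kappa(\mathrm i\omega)\gtrsim\varepsilon_j2^{-j}/\beta$ on (17). Consequently,

$$\gamma(\lambda)\lesssim4^j/\varepsilon_j\qquad\text{for all }\lambda\in[4^{-j},4].\tag{18}$$

This interval contains the spectrum for every $N\in I_j$.

3) Use the construction in 2) with a small $\eta$ and

$$\nu=\eta\theta,\qquad \kappa_0=\frac\eta{\theta^2},\qquad t_0=\frac1{M\ln M},\qquad a=\frac{1-\eta}{\theta^2\ln(1/t_0)} .$$

Let $d\mu=a\,dt/t$ on $[t_0,1]$. The constants $A,d,C_*$ do not depend on $M$. For $\lambda\ge M^{-2}$ and $\omega$ in (17),

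$$\operatorname{Im}\kappa(\mathrm i\omega)=a\Big(\arctan\frac1\omega-\arctan\frac{t_0}\omega\Big)\ge a\Big(\frac\pi2-\eta-\frac{2A}{\ln M}\Big).$$

For large $M$, (16) yields $\lambda\gamma(\lambda)\le(1+\mathcal O(\eta))(2\theta^2/\pi)\ln M$.

For $N\ge N_0(\eta)$ we have $N^2\lambda_{N,1}\ge(1-\eta)\pi^2/4$, which gives the stated constant up to a factor $1+\mathcal O(\eta)$. For smaller $N$, (13) bounds $\gamma_N$ independently of $M$. Let $\eta\to0$ sufficiently slowly as $M\to\infty$.

In all three designs $c_N\lambda_{N,k}\in(0,4)$, so Lemma 6 gives stability at every size. ∎

### C. The Price of Separating Controller and Topology

**Corollary 1.** Consider the BD platoon with $\theta>0$ and controllers in $\mathcal K$, and let $g\ge1$ be nondecreasing. The bound $\sup_{N\ge3}\gamma_N/(N^2g(N))<\infty$ is achievable

1. by a fixed design if and only if $\sum_N1/(Ng(N))<\infty$;
2. by a two-stage design if and only if $\sum_N1/(Ng(N)^2)<\infty$.

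*Proof:* By Cauchy condensation, the conditions are $\sum_jg(2^j)^{-p}<\infty$ with $p=1$ and $p=2$. Theorem 1 gives necessity. For sufficiency, apply Theorem 2 with $\varepsilon_j$ a small multiple of $1/g(2^{j-1})$. ∎

For example, $\gamma_N=\mathcal O(N^2\ln^aN)$ is achievable exactly for $a>1$ by a fixed design, and exactly for $a>1/2$ by a two-stage design.

**Corollary 2.** In the same setting, the infimum of $\max_{3\le N\le M}\gamma_N/N^2$ behaves as follows when $M\to\infty$. The design may depend on $M$.

| Design | Optimal value |
|---|---|
| Fixed | $(8\theta^2/\pi^3+o(1))\ln M$ |
| Two-stage | $\asymp\sqrt{\ln M}$ |
| Complete redesign | $\asymp1$ |

*Proof:* The first row combines statement 3 of each theorem. For the second, the range contains $\lfloor\log_2M\rfloor-1$ full blocks, so statement 1 of Theorem 1 gives the lower bound. For the upper bound, take $\varepsilon_j=J^{-1/2}$ for $j\le J=\lceil\log_2M\rceil$, and zero otherwise. For the third row, keep one term in statement 1 of Theorem 1, and take a single $\varepsilon_j=1$ in Theorem 2. ∎

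**Remark 2.** Corollary 2 remains true for stable rational filters. In the designs used there, $K/(1+s)^2$ is continuous on the closed half-plane, including infinity. (The sum in (14) is then finite, so $\Psi$ is algebraic.) This function is therefore a uniform limit of real stable rational functions. Since $(1+s)^2G_\lambda$ is bounded, the small gain theorem shows that the finitely many gains $\gamma_N$, $N\le M$, converge as well.

**Remark 3.** Serving all sizes below order $N^3$ requires infinite order. Let $K$ be rational with some $\gamma_N$ finite. Then $H=as^{-p}(1+\mathcal O(s))$ near $0$, with $a\ne0$ and $p\ge2$. Unless $p=2$ and $a>0$, the function $1+\lambda H$ has a zero in $\mathbb C_+$ for all small $\lambda$. In the remaining case, evaluation at $s=\mathrm i\sqrt{a\lambda}$ gives $\gamma(\lambda)\gtrsim_K\lambda^{-3/2}$. Admissible strengths are bounded by Lemma 2, so $\gamma_N\gtrsim_KN^3$ for any choice of $c_N$.

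**Remark 4.** Estimate (18) holds on a whole interval, so it applies to every undirected topology in which the leader is globally reachable. Take $\varepsilon_j=j^{-2}$ and $c=4/\lambda_{\max}$. One filter then gives $\gamma\lesssim Q\ln^2(2Q)$, where $Q=\lambda_{\max}/\lambda_{\min}$ is the eigenvalue ratio of $\mathcal L+\mathcal P$.

## V. Conclusion

For BD platoons with input delay and identical linear controllers, the order $N^2$ found in [1] is attainable when the controller is redesigned for each size. No two-stage design attains it at all sizes, whatever its order or gain. Over sizes up to $M$, the loss is of order $\sqrt{\ln M}$ when the coupling strength is retuned and of order $\ln M$ when it is not. The asymptotic constant for the two-stage design remains open. The lower bounds use symmetric, identical and time-invariant linear feedback, and make no claim about other architectures.
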